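# Unbounded One-Way Trading with Quotas: Competing with a Seller Who Knows Everything but the Crash

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-way trading with quotas, a seller holds one unit of a divisible product and meets buyers one at a time. Each buyer names a price and the largest amount she will take. The market may crash after any buyer, leaving the unsold stock worthless. When no price bounds are known, the best competitive ratio is about $\log r^*\log^{(2)}r^*\log^{(3)}r^*\cdots$, where $r^*$ is the ratio of the highest to the lowest price. The known lower bound fixes the prices in advance and chooses only the time of the crash. We ask whether the crash is the only real obstacle on each individual input. Let $D$ be the best ratio that a seller can guarantee if he knows the whole input but not where the crash will cut it.

We show that, with quotas, no online algorithm has a ratio bounded by a function of $D$ alone. For every integer $h\ge2$ and every $\epsilon>0$, we give an algorithm that knows neither $D$ nor $r^*$ and, for large $r^*$, has ratio
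$$O\big(D\cdot(\log r^*)^{1/3}\,\log^{(2)}r^*\cdots(\log^{(h)}r^*)^{1+\epsilon}\big).$$
No algorithm achieves this with $\epsilon=0$. We also determine the optimal ratio for each bound $D\ge2$. Up to powers of $\log\log r^*$, it is $\min_{k\ge1}(\log r^*)^{1/k}D^{(k-1)/2}$, the minimum being over integers.

## 1 Introduction

In the *one-way trading problem* of El-Yaniv *et al.* [4], a fixed stock is sold at prices that are revealed over time and that the seller cannot influence. Often only a limited amount can be sold at each price. A bid on a stock exchange has a size, and a power grid absorbs only so much energy in an hour. Following Chin *et al.* [2], we call such a limit a *quota*.

Formally, an input $\sigma$ is a finite sequence of buyers $(p_t,q_t)$, with price $p_t>0$ and quota $0<q_t\le1$. A *plan* consists of amounts $0\le x_t\le q_t$ with $\sum_t x_t\le1$. An online algorithm chooses $x_t$ when buyer $t$ arrives, without knowing whether anyone will follow. Let $\mathrm{OPT}_t$ be the largest revenue that a plan can obtain from the first $t$ buyers. The *ratio* of an algorithm on $\sigma$ is the optimal revenue on $\sigma$ divided by the algorithm's revenue.

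Logarithms are binary, and $\log^{(i)}$ denotes the $i$-fold logarithm. We write¹
$$r^*=\frac{\max_t p_t}{\min_t p_t},\qquad L=2+\log r^*.$$

The seller lacks two kinds of information: which buyers are coming, and when the market will crash. To separate them, we define the *foresight ratio*
$$D(\sigma)=\min_{\text{plans }x}\ \max_t\ \frac{\mathrm{OPT}_t}{\sum_{i\le t}p_ix_i}.$$
This is the best guarantee for a seller who is shown $\sigma$ in advance but may be stopped after any buyer. Equivalently, it is the best ratio that any online algorithm, even one designed for $\sigma$, achieves on all prefixes of $\sigma$. Our question is how close a single online algorithm can come to $D(\sigma)$ on every $\sigma$.

¹ In [2], $r^*$ is the highest price divided by $p_1$, and prices below $p_1$ are ignored. With quotas they cannot be ignored, since the first buyer may have the top price and a negligible quota. The two definitions agree when $p_1$ is the lowest price, as it is in all our lower bounds.

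**Previous results.**
When prices lie in a known range $[m,M]$, the optimal competitive ratio is $\Theta(\log(M/m))$ [4]. Logarithmic ratios are also known for online knapsack with small items [10] and for trading with rate limits [9].

For unbounded prices, Chin *et al.* [2] gave algorithms $A_{h,\epsilon}$ with ratio $O(\log r^*\log^{(2)}r^*\cdots(\log^{(h)}r^*)^{1+\epsilon})$, together with a lower bound of the same form with $\epsilon=0$. They stated the same upper bound for buyers with quotas. Dawid *et al.* [3] obtained an exact integral test for revenue guarantees of this kind in a trading model without quotas.

These bounds depend on the input only through its price range, and the algorithms can be far from $D(\sigma)$. On the three prices $1,\ r,\ r\log^2r$ with unit quotas, we have $D(\sigma)\le3$. Yet $A_{h,\epsilon}$ sells only $O(\log\log r/\log r)$ to the last buyer, so its ratio is $\Omega(\log r/\log\log r)$.

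Lin *et al.* [8] treated concave revenue functions by *pursuit*: sell just enough to maintain a chosen ratio, as in the threat-based rule of [4]. The lower bounds in both [2] and [8] use a fixed sequence and choose only where to stop it. This suggests that advance knowledge of the buyers is worthless.

Without quotas, their argument confirms this input by input, once a bound $D\ge D(\sigma)$ is given. Put $M_t=\max_{i\le t}p_i$ and $M_0=0$. If a plan has cumulative revenues $R_t\ge M_t/D$, summation by parts gives
$$1\ \ge\ \sum_t\frac{R_t-R_{t-1}}{M_t}\ \ge\ \sum_t\frac{M_t-M_{t-1}}{D\,M_t}.$$
The last sum is exactly the amount that pursuit of the ratio $D$ sells, so this ratio is attained online.

Balseiro *et al.* [1] studied an unknown stopping time for i.i.d. requests. Our benchmark is modelled on the optimal search ratio [7], whose online approximation was studied by Fleischer *et al.* [6], and on instance optimality [5]. We know of no earlier study of it for trading with quotas.

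**Our Contribution.**
We show that quotas make advance knowledge of the buyers valuable, and we measure its value. Let $\xi:[1,\infty)\to[1,\infty)$ be non-decreasing. Theorems 2 and 4 show that some online algorithm has ratio
$$O\big(D(\sigma)\,L^{1/3}\,\xi(\log L)\big)\ \text{ on all inputs}\qquad\text{if and only if}\qquad\sum_{n\ge1}\frac1{\xi(n)}<\infty .$$
Thus the price of lacking foresight follows the iterated-logarithm hierarchy of [2], with the leading factor replaced by its cube root. Our algorithm also has ratio $O(L\,\xi(\log L))$, so it retains the worst-case guarantee of [2] up to a constant.

The cube root is the extreme case of a trade-off. For integers $k\ge1$, put
$$F_k(D,N)=N^{1/k}D^{(k-1)/2},\qquad F(D,N)=\inf_{k\ge1}F_k(D,N).$$
Theorem 1 gives a single algorithm with ratio $O(F(D(\sigma),L)\log^6L)$. Theorem 3 shows that for every $D\ge2$ this is optimal up to powers of $\log L$, even if bounds on $D(\sigma)$ and $L$ are announced. Some regimes are as follows.

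| Range of $D$ | $F(D,L)$ |
|---|---|
| $L^{1/3}\le D\le L$ | $\sqrt{DL}$ |
| $L^{1/6}\le D\le L^{1/3}$ | $D\,L^{1/3}$ |
| fixed $D\ge2$ | $\Theta\big(2^{\sqrt{2\log D\,\log L}}\big)$ |

In particular, the promise $D(\sigma)\le2$ permits ratio $2$ without quotas, but no bounded ratio with quotas. Both lower bounds also hold for randomized algorithms.

## 2 Upper bound

Our algorithms rest on two observations.

- Suppose we offer a small amount at a high price and the offer is not taken up. Then there was little demand at that price. Hence even a seller with foresight had to sell a much larger amount to keep his ratio.
- Whatever he provably sold, we can afford to offer next. If that larger offer also fails, it certifies a still larger amount.

Each certificate requires waiting until the optimum has grown by a factor slightly above $D$, since until then he may live on past revenue. Balancing the growth of the offers against this waiting gives $F_k$, where $k$ is the number of offers.

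It is convenient to view the demand as a continuous flow. Replace buyer $t$ by a time interval of length $q_t$ on which the price is $p(s)=p_t$. The *value* of a set of times is the integral of $p$ over it. A *flow plan* is a selling rate $x(s)\in[0,1]$ with $\int x\le1$. An online flow plan gives an online algorithm, which simulates the interval of each buyer on her arrival. A weighted sum of flow plans with total weight at most $1$ is again a flow plan.

Let $V(s)$ be the optimal revenue from $[0,s]$. This function is continuous and non-decreasing, and it grows at rate at most $p(s)$. Let $\tau(v)$ be the first time at which $V=v$. Sales at prices below $\theta$ bring at most $\theta$ in total, so for $s<s'$,
$$V(s')\le V(s)+\theta+\text{value of }\{u\in[s,s']:p(u)\ge\theta\}.\tag{1}$$
Let $D(s)$ be the foresight ratio of the input obtained by cutting the flow at time $s$.

**Lemma 1.** *$D(s)$ is the least $D$ for which some flow plan has revenue $R(u)\ge V(u)/D$ at all times $u\le s$. Consequently, $D(s)$ is non-decreasing and $D(\tau(2v))\le2D(\tau(v))$.*

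*Proof.* Integrating a flow plan over the intervals of the buyers gives a plan with the same revenues at their endpoints.

Conversely, take a plan $x$ with ratio at most $D$ on every prefix. Sell at rate $1$ on the first $x_t$ time units of interval $t$, and at rate $0$ on the rest. The function $D\cdot R-V$ is non-decreasing on the first part and non-increasing on the second. It is non-negative at both ends of the interval, hence throughout.

For the last inequality, use the best plan up to $\tau(v)$ and sell nothing afterwards. □

Each of our algorithms gives weight $1/2$ to the *initial plan*, which sells at rate $1$ during $[0,1]$. If the flow ends by time $1$, this gives ratio at most $2$. Otherwise, at time $1$ we choose the unit of money so that $V(1)=1$. Then $V\le r^*$ at all times, and the initial plan gives ratio at most $4$ as long as $V<2$.

**Definition 1.** *An* order $(a,\rho)$*, once opened,* marks *all times at which the price is at least $\rho/a$, until the times it has marked have value $\rho$. It is then* filled*. We call $a$ its* size*.*

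An order marks a set of measure at most its size. Several orders may mark the same times.

Algorithm 1 is our main subroutine. Its parameters are a real $D\ge1$ and positive integers $N$ and $K$. It is started at time $\tau(2^{j_0})$ for an integer $j_0\ge0$.

---

**Algorithm 1: Escalating orders $S(D,N,K)$**

1. Let $k\le K$ be the largest integer with $D^{k(k-1)/2}\le N$. Put $G=(1+1/k)D$ and $c=12k\,F_k(D,N)$.
2. Let $\mu(v)$ be the least measure of a subset of $[\tau(v),\tau(Gv)]$ that has value $v/k$.
3. For every integer *target* $j$ with $j_0<j\le N$, put $\rho_j=2^j/c$ and $v_{j,i}=2^{j-1}/G^{k-1-i}$ for $0\le i<k$.
   - If $v_{j,0}<2^{j_0}$, call $j$ *early*, and open the order $(4/c,\rho_j)$ at time $\tau(2^{j-1})$.
   - Otherwise, for $0\le i<k$, open the order $(a_{j,i},\rho_j)$ at time $\tau(v_{j,i})$. Here $a_{j,0}=1/N$, and $a_{j,i}=\mu(v_{j,i-1})$ for $i\ge1$.
4. While stock remains, sell at rate $1/(k+1)$ at all times marked by at least one order.

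---

The window in step 2 has value at least $(G-1)v\ge v/k$. So $\mu(v)$ exists, and it is found by taking the highest prices first. It is known at time $\tau(Gv)$, so the algorithm is online.

For $k\ge2$ we have
$$F_k/F_{k-1}=\big(D^{k(k-1)/2}/N\big)^{1/(k(k-1))}.\tag{2}$$
Hence step 1 chooses a $k$ that minimizes $F_k(D,N)$ over $k\le K$. For this $k$ we have $F_k\ge D^{k-1}$. Since $(1+1/k)^{k-1}<3$, it follows that
$$c\ge4k\,G^{k-1}\qquad\text{and}\qquad(3F_k)^k\ge N\,G^{k(k-1)/2}.\tag{3}$$

The next two lemmas show that the orders are affordable and that every target is met.

**Lemma 2.** *If $D(s)\le D$ or $k=1$, the orders opened up to time $s$ have total size at most $k+1$.*

*Proof.* There are at most $\lceil\log G^{k-1}\rceil\le G^{k-1}$ early targets. By (3), their orders have total size at most $1$. The orders with $i=0$ also have total size at most $1$. It remains to prove the same bound for each fixed $i\in\{1,\dots,k-1\}$.

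By Lemma 1, some flow plan has revenue satisfying $V/D\le R\le V$ on $[0,s]$. Suppose that order $i$ of target $j$ has been opened, and write $v=v_{j,i-1}$. Then
$$R(\tau(v))\le v\qquad\text{and}\qquad R(\tau(Gv))\ge(1+1/k)v .$$
So the interval $I_j=\{u:v<R(u)<(1+1/k)v\}$ lies in $[\tau(v),\tau(Gv)]$, and the plan earns exactly $v/k$ on it. The plan therefore sells at least $\mu(v)=a_{j,i}$ on $I_j$.

The number $v$ doubles when $j$ increases by one, and $1+1/k\le2$. Hence the intervals $I_j$ are disjoint. The plan has only one unit to sell, so $\sum_j a_{j,i}\le1$. □

**Lemma 3.** *If $V$ reaches $2^j$ for a target $j$, some order of that target is filled by time $\tau(2^j)$.*

*Proof.* Suppose not, and omit the subscript $j$. We first show that the order opened at $\tau(2^{j-1})$ has size at least $4/c$. For an early target this holds by definition.

Otherwise, let $1\le i<k$. Order $i-1$ is unfilled, so the times in $[\tau(v_{i-1}),\tau(v_i)]$ with price at least $\rho/a_{i-1}$ have value less than $\rho$. This window contains a set of measure $a_i$ and value $v_{i-1}/k$. Splitting that set at the price $\rho/a_{i-1}$ gives
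$$\frac{v_{i-1}}k<\rho+a_i\,\frac{\rho}{a_{i-1}}.$$
By (3), $v_{i-1}/(k\rho)=c/(2kG^{k-i})\ge2$. Hence
$$\frac{a_i}{a_{i-1}}\ge\frac{c}{4kG^{k-i}}=\frac{3F_k}{G^{k-i}}.$$
Multiplying these inequalities and using (3) again, we get
$$a_{k-1}\ge\frac{(3F_k)^{k-1}}{N\,G^{k(k-1)/2}}\ge\frac1{3F_k}\ge\frac4c .$$

In both cases, the order opened at $\tau(2^{j-1})$ accepts every price of at least $c\rho/4=2^{j-2}$. By (1), the times in $[\tau(2^{j-1}),\tau(2^j)]$ with such prices have value at least $2^{j-2}\ge\rho$. So this order is filled, a contradiction. □

**Lemma 4.** *Let $j_0<j\le N$, and suppose that $D(\tau(2^j))\le D$ or $K=1$. By time $\tau(2^j)$, Algorithm 1 has earned at least*
$$\frac{2^j}{12K(K+1)\min_{k\le K}F_k(D,N)}.$$

*Proof.* By Lemma 2, the marked times have measure at most $k+1$, so the stock suffices for all of them. By Lemma 3, their value is at least $2^j/c$. The revenue is therefore at least $2^j/(c(k+1))$. □

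As a first application, give weight $1/2$ each to the initial plan and to $S(1,N,1)$ with $j_0=0$. By Lemma 4, this keeps the ratio at most $96N$ while $V\le2^N$. Thus, for every positive integer $N$,
$$V(s)\le2^N\quad\Longrightarrow\quad D(s)\le96N.\tag{4}$$

**Theorem 1.** *There is an online algorithm for one-way trading with quotas whose ratio on every input $\sigma$ is $O\big(F(D(\sigma),L)\log^6L\big)$.*

*Proof.* Besides the initial plan, run $S(2^{i/n},2^n,n)$ with $j_0=0$ and weight $1/(8n^4)$, for all integers $n\ge1$ and $0\le i\le n^2$. These weights sum to at most $\sum_n1/(4n^2)<1/2$.

Given $\sigma$, write $D=D(\sigma)$ and let $n=\lceil\log L\rceil+7$. By (4), $D\le2^n$. So one of the copies with this $n$ has first parameter $D'\in[D,2^{1/n}D]$.

For $k\le n$ we have $F_k(D',2^n)\le256\sqrt2\,F_k(D,L)$. For $k>n$ we have $F_n(D,L)\le2F_k(D,L)$. Hence
$$\min_{k\le n}F_k(D',2^n)=O(F(D,L)).$$
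If $\mathrm{OPT}<2$, the initial plan suffices. Otherwise, apply Lemma 4 to this copy with $j=\lfloor\log\mathrm{OPT}\rfloor$. The ratio is $O(n^4\cdot n^2\cdot F(D,L))$. □

To match the lower bound of Theorem 4, we cannot afford to run all parameter choices at once. Instead, we start a copy only when the input calls for it. Both parameters can only increase, so few copies are ever started. We divide the stock among them by a convergent series, as Chin *et al.* [2] divide it among prices.

Let $\xi$ be non-decreasing with $\sum_n1/\xi(n)<\infty$, and put $\gamma=\big(20\sum_n1/\xi(n)\big)^{-1}$.

---

**Algorithm 2: Online selling**

1. Run the initial plan with weight $1/2$.
2. For $j=1,2,\dots$, do the following at time $\tau(2^{j-1})$.
   - Compute $n_j=\lfloor\log(j+1)\rfloor$ and $d_j=\lceil\log D(\tau(2^{j-1}))\rceil+1$.
   - If $j=1$ or $(n_j,d_j)\ne(n_{j-1},d_{j-1})$, stop the current copy of Algorithm 1, if any, and start $S(2^{d_j},2^{n_j+1},3)$ with $j_0=j-1$ and weight $\gamma/\xi(n_j)$.

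---

The foresight ratio in step 2 concerns only the past, and its reciprocal is the value of a linear program.

**Theorem 2.** *Let $\xi:[1,\infty)\to[1,\infty)$ be non-decreasing with $\sum_n1/\xi(n)<\infty$. On every input $\sigma$, Algorithm 2 is feasible and has ratio*
$$O\Big(\min\big\{L,\ \sqrt{D(\sigma)L},\ D(\sigma)L^{1/3}\big\}\cdot\xi(\log L)\Big),$$
*where the hidden constant depends only on $\xi$.*

*Proof.* Both $n_j$ and $d_j$ are positive and non-decreasing. Since $j<2^{n_j+1}$, (4) gives $d_j\le n_j+9$. Each new copy increases $n_j+d_j$. So if the $m$-th copy is started at step $j$, then
$$m+1\le n_j+d_j\le2n_j+9,$$
and hence $m\le10n_j$. The copies therefore have total weight at most $\sum_{m\ge1}\gamma/\xi(\lceil m/10\rceil)=1/2$. This proves feasibility.

For the ratio, we may assume that $j=\lfloor\log\mathrm{OPT}\rfloor\ge1$. By Lemma 1,
$$D(\tau(2^j))\le2D(\tau(2^{j-1}))\le2^{d_j}\le4D(\sigma).$$
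So Lemma 4 applies to target $j$ of the copy that runs during $[\tau(2^{j-1}),\tau(2^j)]$. Also $2^{n_j}\le j+1\le L$, so this copy has weight at least $\gamma/\xi(\log L)$. The ratio is thus at most
$$\frac{288}{\gamma}\,\xi(\log L)\,\min_{k\le3}F_k(4D(\sigma),2L).\qquad\square$$

For $h\ge2$, take $\xi(x)=x\log x\cdots(\log^{(h-2)}x)^{1+\epsilon}$ for large $x$, read as $x^{1+\epsilon}$ when $h=2$. This gives the bound stated in the abstract.

## 3 Lower bound

It suffices to consider deterministic sellers. Indeed, selling the expected amounts of a randomized algorithm is a deterministic algorithm with the same expected revenue.

On a fixed sequence $\sigma$, the ratio $D(\sigma)$ can be achieved. So our adversary must adapt the buyers themselves to the seller. It first sends a *ladder* of geometrically rising prices until the seller's sales fall behind a schedule. This is the stopping test of [2], but here the market does not yet crash. Instead, the adversary sends *probes* with growing quotas.

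If the seller sells much to a probe, a new ladder starts. A seller with foresight would have skipped that probe and served only its smaller predecessors. If the seller sells little to every probe, the market crashes.

Fix reals $D\ge2$ and $N\ge2$. Let $k$ be the integer with
$$D^{k(k-1)/2}\le N<D^{k(k+1)/2}.$$
By (2), $F(D,N)=F_k(D,N)\le N$. Also $N\ge\max\{2,k\}$, so $k+1\le N^2$. Put
$$g=\frac{k}{k+1}\,D,\qquad E=N^{1/k}g^{(k-1)/2},\qquad b_0=\frac1N,\qquad b_i=\frac{E}{g^{k-i}}\,b_{i-1}\quad(1\le i\le k).$$
Since $(1+1/k)^{(k-1)/2}<2$, the choice of $k$ gives
$$\tfrac12F(D,N)\le E\le N,\qquad1\le\frac{b_1}{b_0}=\frac E{g^{k-1}}\le2D,\qquad b_{k-1}=\frac1E,\qquad b_k=1.\tag{5}$$
For $2\le i\le k$ we have $b_i/b_{i-1}\ge g\ge4/3$. Therefore
$$b_1+\dots+b_i\le4b_i\qquad(1\le i\le k).\tag{6}$$

The *value* of a buyer is her price times her quota. Let $W$ be the total value of all buyers sent so far. Every input below begins with the buyer $(1,1)$, so $W\ge1$. To *send* $\langle\alpha,b\rangle$ means to send a buyer with quota $b$ and price $(\alpha-1)W/b$. This multiplies $W$ by $\alpha$.

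---

**Algorithm 3: Adversary block $B(D,N,w)$**

Set $Z\leftarrow0$ and repeat the following round. The block ends as soon as $Z\ge1/16$.

1. *Ladder.* Send $\langle N^2,b_1\rangle$. While the $m$ ladder buyers sent so far in this round have received more than $mwb_0$ in total, add $b_0$ to $Z$ and then send $\langle k+1,b_1\rangle$.
2. *Probes.* For $i=2,\dots,k$, send $\langle g,b_i\rangle$. If this buyer receives more than $wb_{i-1}$, add $b_{i-1}$ to $Z$ and start a new round at once.
3. If no probe has started a new round, crash the market.

---

**Lemma 5.** *The block is finite and increases $\log W$ by at most $N\log(k+1)+6(\log N)/b_1$. Its prices lie in $[1,NW]$, where $W$ is taken at the end of the block.*

*Proof.* Every round except the last adds at least $b_1$ to $Z$. So there are at most $1+1/(16b_1)\le2/b_1$ rounds. In each round, the first buyer and the probes together multiply $W$ by at most $N^2g^{k-1}\le N^3$. Every other buyer multiplies $W$ by $k+1$ and follows an increase of $Z$ by $1/N$, so there are at most $N$ of them.

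All quotas lie in $[1/N,1]$, which gives the upper bound on prices. The first price of the block is at least $N^2-1\ge1$. After that buyer, $W\ge4$ and every $\alpha$ is at least $4/3$, so all later prices are at least $1$. □

**Lemma 6.** *Let $w\ge1/N$. If the block ends without a crash, the seller has sold at least $w/16$ during it. If it ends with a crash, his ratio on the whole input is at least*
$$\frac{F(D,N)}{8(k+2)\,w}.$$

*Proof.* The tests in steps 1 and 2 ensure that the amount sold in the block is at least $wZ$. This proves the first claim.

Now consider a round that ends in a crash. Let $W_0$ be the total value before it, $W_1$ the value after its ladder, and $W_i$ the value after probe $i$. Thus $W_i=W_k/g^{k-i}$ for $1\le i\le k$. We bound the revenue in three parts.

- The revenue from all buyers before this round is at most $W_0\le W_k/N^2\le wW_k/E$.

- Let $x_1,\dots,x_m$ be the sales on the ladder. For $1\le l<m$, the first $l$ of them sum to more than $lwb_0$, while all $m$ sum to at most $mwb_0$. So the last $l$ of them sum to at most $lwb_0$, for every $l\le m$. The $l$-th price is at most $2^{l-m}W_1/b_1$. By summation by parts, the ladder yields at most
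$$\frac{W_1}{b_1}\sum_{l=1}^m2^{l-m}x_l\le\frac{2wb_0W_1}{b_1}=\frac{2wW_k}E .$$

- Probe $i$ yields at most $wb_{i-1}W_i/b_i=wW_k/E$.

The total is at most $(k+2)wW_k/E$. The last buyer alone has value at least $W_k/4$, so $\mathrm{OPT}\ge W_k/4$. The claim follows from (5). □

We next show that the block is easy for a seller with foresight.

**Lemma 7.** *Suppose that $F(D,N)\ge32$. Whatever sequence the block produces, some plan sells at most $1/2$ during the block and has the following property. After each buyer, its revenue from the block is at least $1/D$ times the total value of the block's buyers so far.*

*Proof.* Sell the full quota to every buyer who is immediately followed by a probe. Sell $b_1/D$ to every other ladder buyer, and nothing to the remaining probes.

Selling at least a $1/D$ fraction of a quota preserves the required inequality. So consider a probe that receives nothing, and let $W$ be the total value just before her. The last ladder buyer of this round, and all probes between the two, were served in full. That ladder buyer multiplied the total value by at least $k+1$. These sales therefore earned at least $kW/(k+1)=gW/D$. The total value after the probe is $gW$, so the inequality holds again.

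To bound the amount sold, we charge it to $Z$.

- A ladder buyer after whom $b_0$ is added to $Z$ receives $b_1/D\le2b_0$, by (5).
- If probe $i$ adds $b_{i-1}$ to $Z$, the fully served buyers of that round receive at most $4b_{i-1}$ in total, by (6).
- The only uncharged sales occur in a round that ends in a crash. They total at most $4b_{k-1}=4/E$. This includes the case $k=1$, where they total $b_1/D\le2b_0$.

If there is a crash, then $Z<1/16$. Otherwise $Z\le1/16+1/E$, since no increment exceeds $b_{k-1}$. In both cases the plan sells at most $1/4+4/E$, which is at most $1/2$ because $E\ge16$. □

A single block gives the lower bound for the trade-off.

**Theorem 3.** *Let $D\ge2$ and $\Lambda\ge2$. For every online algorithm for one-way trading with quotas, even one that knows $D$ and $\Lambda$, there is an input $\sigma$ with $D(\sigma)\le D$ and $L\le\Lambda$ on which its ratio is*
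$$\Omega\big(F(D,\Lambda)/\log^{3/2}\Lambda\big).$$
*The hidden constant is absolute, and the first price of $\sigma$ is its lowest.*

*Proof.* Let $N=\Lambda/(10\log\Lambda)$, so that $F(D,N)\ge F(D,\Lambda)/(10\log\Lambda)$. Every ratio is at least $1$, so the claim is trivial if $F(D,N)<32$. Otherwise $N\ge32$. Send the buyer $(1,1)$ and run $B(D,N,17)$.

The seller cannot sell $17/16$. By Lemma 6, the market crashes and his ratio is at least $F(D,N)/(136(k+2))$. Since $D\ge2$, we have $k=O(\sqrt{\log\Lambda})$, which gives the stated bound.

Selling $1/D$ to the first buyer and then following Lemma 7 uses at most one unit. This plan always has revenue at least $W/D\ge\mathrm{OPT}_t/D$, so $D(\sigma)\le D$. Finally, Lemma 5 gives $\log W\le8N\log N$, and so $L\le2+9N\log N\le\Lambda$. □

For the exact threshold we chain infinitely many blocks. A seller with foresight can scale down his sales in the early blocks once he is allowed a larger ratio. The online seller cannot recover what he sold in them.

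**Theorem 4.** *Let $\xi:[1,\infty)\to[1,\infty)$ be non-decreasing with $\sum_n1/\xi(n)=\infty$. For every online algorithm for one-way trading with quotas and every $C>0$, there is an input $\sigma$, whose first price is its lowest, on which the ratio exceeds*
$$C\cdot D(\sigma)\,L^{1/3}\,\xi(\log L).$$

*Proof.* For $n\ge3$, consider a block with $D=2^n$ and $N=16^n$. Then
$$k=3,\qquad F(D,N)=2^{7n/3}\ge32,\qquad\frac1{b_1}=gN^{2/3}\le N^{11/12}.$$
By Lemma 5, this block increases $\log W$ by $O(16^n)$, whatever the parameter $w$ is. Hence there is an absolute integer constant $a\ge0$ with the following property. If the buyer $(1,1)$ is followed by such blocks with strictly increasing indices, the last being $n$, then $L\le2^{4n+a}$. Put
$$w_n=\frac1{41\,C\,2^{a/3}\,\xi(4n+a)}.$$

Send the buyer $(1,1)$. Then, until a crash occurs, run $B(2^n,16^n,w_n)$ for $n=3,4,\dots$, skipping every $n$ with $w_n<16^{-n}$. Since $\xi$ is monotone, $\sum_nw_n$ diverges, while the skipped terms have a finite sum. By Lemma 6, each block without a crash costs the seller at least $w_n/16$ of his stock. So some block $n$ ends in a crash. Let $\sigma$ be the resulting input.

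We claim that $D(\sigma)\le2^n$. Sell $2^{-n}$ to the first buyer. In each block $m\le n$, use the plan of Lemma 7 multiplied by $2^{m-n}$. The total amount sold is at most
$$2^{-n}+\sum_{m=3}^n2^{m-n-1}\le1 .$$
After each buyer the revenue is at least $W/2^n\ge\mathrm{OPT}_t/2^n$, which proves the claim.

By Lemma 6, the ratio of the online seller on $\sigma$ is at least
$$\frac{2^{7n/3}}{40\,w_n}>C\cdot2^n\cdot2^{(4n+a)/3}\,\xi(4n+a)\ge C\cdot D(\sigma)\,L^{1/3}\,\xi(\log L).\qquad\square$$

## 4 Conclusion

Quotas leave the order of the worst-case ratio of unbounded one-way trading unchanged, but they change what is possible on individual inputs. Without quotas, a seller who is told the single number $D(\sigma)$ has the same guarantee as one who is told the whole input. With quotas, he can be worse by a factor of $(\log r^*)^{1/3}$, up to powers of $\log\log r^*$. For a seller who is told nothing, Theorems 2 and 4 determine exactly which non-decreasing correction factors to this cube root are attainable.

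Two questions remain. Theorems 1 and 3 differ by a power of $\log\log r^*$, which we have not tried to optimize. Also, Theorem 3 assumes $D\ge2$, and we have not determined the optimal ratio under a promise $1<D<2$.
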